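# On the modeling power of robust semi-infinite symmetric cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which irreducible symmetric cones can be modeled, using auxiliary variables, by robust constraints over a given symmetric cone. The coefficients range independently over compact convex sets, generated by families that are smooth in an index of dimension at most $k$. We require the model to be regular, meaning that every valid linear inequality has multipliers. This holds when the convex hull of the robust characteristic cone is closed. We prove that an irreducible symmetric cone of rank $r\ge2$ and Peirce constant $d$ has such a model if and only if $k+\delta\ge d(r-2)+1$, where $\delta$ is the dimension of the set of extreme rays of the constraint cone. The number $k+\delta$ completely classifies the regular modeling power. We also solve the corresponding problem for finitely many constraints without uncertainty, for all pairs of irreducible symmetric cones. In particular, the semidefinite extension degree of the cone above is $d(r-2)+2$.

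**Keywords** Robust symmetric cone optimization · Semi-infinite programming · Robust characteristic cone · Extended formulations · Euclidean Jordan algebras

**Mathematics Subject Classification** 90C17 · 90C22 · 90C25 · 90C34 · 28A75

## 1 Introduction

A robust constraint must hold for all values of its data in prescribed uncertainty sets. In the model of Soyster [18], each coefficient vector has its own convex uncertainty set. Jeyakumar and Li [10] proved strong duality for robust semidefinite programs whose robust characteristic cone is closed and convex. Alzalg and Oulha [1] obtained approximate optimality and duality theorems under this qualification for semi-infinite multi-objective programs over an arbitrary symmetric cone, and illustrated them on the three-dimensional second-order cone.

We ask how much the choice of cone matters in this framework. *Can uncertainty make a small symmetric cone do the work of a larger one, while the characteristic cone qualification remains valid?*

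Without uncertainty, strong obstructions are known. Gouveia, Parrilo and Thomas [9] characterized conic lifts by factorizations. Fawzi [6] showed that finitely many second-order cone constraints cannot model the $3\times3$ positive semidefinite cone. Averkov [2] defined the semidefinite extension degree of a set as the least size of real linear matrix inequalities that model it, and proved that it equals $r$ for the real positive semidefinite cone of order $r$. Saunderson [15] extended the obstruction to products of cones with short chains of faces, and Scheiderer [17] characterized the extension degree by sums of squares. For descriptions without auxiliary variables, Li and Shu [13] used the dimension of the set of extreme points of the polar.

These results do not settle the robust question. Robust constraints over the three-dimensional second-order cone model cones of arbitrarily large extension degree (Sect. 5). Moreover, uncertainty sets need not be semialgebraic, and their support functions need not be differentiable. Our lower bound therefore rests on a multiscale projection argument.

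Table 1 lists our notation, and [5] contains the background. Every simple Euclidean Jordan algebra of rank $r\ge2$ is isomorphic to some $\mathcal E^n$ or $\mathrm{Herm}_r(\mathbb F)$. Its primitive idempotents form a compact connected manifold of dimension $d(r-1)$, where $d$ is its Peirce constant.

**Table 1** Jordan algebraic notation

| Notation | Meaning |
|---|---|
| $\mathcal J$, $e$ | A nonzero Euclidean Jordan algebra and its identity |
| $\mathcal K_{\mathcal J}$, $\succeq$ | Its cone of squares and the induced order |
| $x\bullet y$ | $\operatorname{trace}(x\circ y)$ |
| $M_{\mathcal J}$ | The primitive idempotents $c$; they satisfy $c\bullet c=c\bullet e=1$ |
| $\delta(\mathcal J)$ | The largest dimension of a component of $M_{\mathcal J}$ |
| $\mathcal E^n$, $n\ge3$ | The algebra of the second-order cone in $\mathbb R^n$; here $r=2$, $d=n-2$ |
| $\mathrm{Herm}_r(\mathbb F)$ | Hermitian matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or, for $r=3$, $\mathbb O$; here $d=\dim_{\mathbb R}\mathbb F$ |

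Objective functions play no role in our question. We study the robust feasible set

$$
\mathcal F=\Big\{x\in\mathbb R^m:\ a_0+\sum_{i=1}^m x_ia_i\succeq0\ \ \text{for all } t\in T \text{ and all } a_i\in\mathcal V_i^{(t)}\subset\mathcal J,\ 0\le i\le m\Big\}.
$$

We say that this system has *dimension at most $k$* if the following holds.

**Assumption 1.1** The set $T$ is a finite or countable disjoint union of smooth second countable manifolds, without boundary, of dimension at most $k$. On each of them,
$$\mathcal V_i^{(t)}=\operatorname{co}\{a_i(t,\omega):\omega\in\Omega\},$$
where $a_i$ is a *smooth family*: $\Omega$ is a nonempty compact metric space, and $a_i$ and all its $t$-derivatives are jointly continuous.

For $k=0$, this allows arbitrary nonempty compact convex uncertainty sets and countably many constraints. A system is *nominal* if $T$ is finite and all uncertainty sets are singletons. It is *scalar* if $\mathcal J=\mathbb R$. It is *strictly feasible* if some $x$ satisfies all the constraints with $\succ$.

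We regard the robust characteristic cone $\mathcal D$ of [1] as the set of affine functions

$$
x\mapsto\gamma+\sum_{t\in T}z^{(t)}\bullet\Big(a_0^{(t)}+\sum_{i=1}^m x_ia_i^{(t)}\Big),\qquad \gamma\ge0,\quad z^{(t)}\succeq0,\quad a_i^{(t)}\in\mathcal V_i^{(t)},
$$

with finitely many nonzero $z^{(t)}$.

**Definition 1.1** A *model* of a nonempty convex set $\mathcal C$ is a system together with an affine map $P$ such that $P(\mathcal F)=\mathcal C$. The model is *regular* if $\ell\circ P\in\operatorname{co}\mathcal D$ for every affine function $\ell$ that is nonnegative on $\mathcal C$. We write $\mathcal R_k(\mathcal J)$ for the class of sets with a regular model over $\mathcal J$ of dimension at most $k$.

Regularity follows from closedness of $\operatorname{co}\mathcal D$, and it cannot be omitted from our results (Remark 2.1). By homogenization, a pointed closed convex cone has a nominal model over $\mathcal J$ exactly when it has a lift, in the sense of [9], over a finite power of $\mathcal K_{\mathcal J}$.

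Let $\mathcal A$ be simple, of rank $r\ge2$ and Peirce constant $d$. Our main result, Theorem 4.1, states that

$$
\mathcal K_{\mathcal A}\in\mathcal R_k(\mathcal J)\iff k+\delta(\mathcal J)\ge d(r-2)+1.
$$

The defining inequalities $c\bullet X\ge0$ of $\mathcal K_{\mathcal A}$ use an index of dimension $d(r-1)$. Thus exactly $d-1$ dimensions can be saved, however many variables are added. Theorem 4.2 solves the nominal problem. Table 2 compares the two answers.

**Table 2** Exact thresholds for $r\ge3$. The last three columns give the least matrix size in a nominal model

| $\mathcal A$ | Least $k+\delta(\mathcal J)$, regular models | Over $\mathbb R$ | Over $\mathbb C$ | Over $\mathbb H$ |
|---|---|---|---|---|
| $\mathrm{Herm}_r(\mathbb R)$ | $r-1$ | $r$ | $r$ | $r$ |
| $\mathrm{Herm}_r(\mathbb C)$ | $2r-3$ | $2r-2$ | $r$ | $r$ |
| $\mathrm{Herm}_r(\mathbb H)$ | $4r-7$ | $4r-6$ | $2r-2$ | $r$ |
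| $\mathrm{Herm}_3(\mathbb O)$ | $9$ | $10$ | $6$ | $6$ |

The entries equal to $r$ follow from [2, 15]. The last entry is exceptional: quaternionic matrices are no better than complex ones for modeling the octonionic cone.

Section 2 reduces robust conic models to scalar ones. Section 3 proves the lower bound. Section 4 constructs the models and proves the classifications. Section 5 gives an explicit example.

## 2 The robust characteristic cone and scalar models

In this section, we show that the dimension of the index set can be traded against $\delta(\mathcal J)$. We begin with some preliminaries.

By the spectral theorem, $\operatorname{co}\mathcal D$ is the convex cone generated by the constant $1$ and the functions

$$
x\mapsto c\bullet\Big(a_0(t,\omega_0)+\sum_{i=1}^m x_ia_i(t,\omega_i)\Big),\qquad c\in M_{\mathcal J},\ t\in T,\ \omega_i\in\Omega. \tag{1}
$$

The set $\mathcal F$ consists of the points where all these functions are nonnegative. We use the following form of Farkas' lemma; see [8, Chapter 3] and [1, Lemma 3.1].

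**Proposition 2.1** *If $\mathcal F\ne\emptyset$, an affine function is nonnegative on $\mathcal F$ if and only if it belongs to $\operatorname{cl}\operatorname{co}\mathcal D$. In particular, a model with closed $\operatorname{co}\mathcal D$ is regular.*

The next lemma is standard.

**Lemma 2.1** *If $T$ is compact and the system is strictly feasible, then $\operatorname{co}\mathcal D$ is closed. After each constraint is listed $m+1$ times, the robust characteristic cone itself is closed and convex.*

**Proof** The generators form a compact set, and all are positive at a strictly feasible point. Their convex hull is therefore compact and omits the zero function, so it generates a closed cone. By Carathéodory's theorem, each element of this cone is a nonnegative combination of $m+1$ generators. Hence the characteristic cone of the repeated system equals $\operatorname{co}\mathcal D$. $\square$

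For a scalar system, write $\mathcal V_i^{(t)}=[\underline a_i(t),\overline a_i(t)]$ and define

$$
G_t(x^+,x^-)=\underline a_0(t)+\sum_{i=1}^m\big(\underline a_i(t)x_i^+-\overline a_i(t)x_i^-\big).
$$

For $a_i\in\mathcal V_i^{(t)}$ we have the identity

$$
a_0+\sum_i a_i(x_i^+-x_i^-)=G_t(x^+,x^-)+\big(a_0-\underline a_0(t)\big)+\sum_i\Big(\big(a_i-\underline a_i(t)\big)x_i^++\big(\overline a_i(t)-a_i\big)x_i^-\Big). \tag{2}
$$

Its right side is a nonnegative combination of $G_t$, $1$ and the $x_i^\pm$. If $x^\pm$ are the positive and negative parts of $x$, then $G_t(x^+,x^-)$ is the minimum of the left side over the uncertainty sets.

Let $\mathbb T^k$ be the $k$-torus, which is a point for $k=0$. The next lemma shows that uncertainty can produce any smooth dependence on a primitive idempotent.

**Lemma 2.2** *Let $g(t,c,\omega)$ be a real smooth family on $\mathbb T^k\times M_{\mathcal J}$. There are sets $\mathcal V^{(t)}\subset\mathcal J$, $t\in\mathbb T^k$, of the form in Assumption 1.1, such that*
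$$
\min_{a\in\mathcal V^{(t)}}a\bullet c=\min_\omega g(t,c,\omega)\qquad\text{for all }t\in\mathbb T^k,\ c\in M_{\mathcal J}.
$$

**Proof** Using a tubular neighborhood and a cutoff, extend $g$ to a smooth family on $\mathbb T^k\times\mathcal J$ with compact support. Let $\Lambda$ bound the norms of its Hessians in $c$. For $c'\in M_{\mathcal J}$, put

$$
a(t,\omega,c')=(g-\nabla_cg\bullet c'+\Lambda)e+\nabla_cg-\Lambda c',
$$

where $g$ and $\nabla_cg$ are evaluated at $(t,c',\omega)$. This is a smooth family with parameter $(\omega,c')$. For $c\in M_{\mathcal J}$ we have $1-c\bullet c'=\frac12\|c-c'\|^2$, so

$$
a(t,\omega,c')\bullet c=g+\nabla_cg\bullet(c-c')+\tfrac\Lambda2\|c-c'\|^2\ge g(t,c,\omega).
$$

Equality holds for $c'=c$. Take $\mathcal V^{(t)}$ to be the convex hull of these elements. $\square$

**Theorem 2.1** *(Scalarization theorem) A set has a model over $\mathcal J$ of dimension at most $k$ if and only if it has a scalar model of dimension at most $k+\delta(\mathcal J)$. Both conversions preserve regularity and compactness of the index set. For compact index sets, they also preserve strict feasibility. In particular,*
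$$\mathcal R_k(\mathcal J)=\mathcal R_{k+\delta(\mathcal J)}(\mathbb R).$$

**Proof** Given a system over $\mathcal J$, use the index set $T\times M_{\mathcal J}$ and the families $c\bullet a_i(t,\omega)$. The generators (1) do not change, which proves all the assertions in this direction.

Conversely, consider a scalar model with index set $S$ of dimension at most $k+\delta(\mathcal J)$. Put $Z=\mathbb T^k\times M_{\mathcal J}$. A chart of a top-dimensional component, multiplied by a cutoff, gives a smooth map $Z\to\mathbb R^{k+\delta(\mathcal J)}$ whose image contains a neighborhood of $0$. Compose it with linear projections and local parametrizations of $S$. We obtain countably many smooth maps $\psi:Z\to S$, each into one component, whose images cover $S$. Finitely many suffice if $S$ is compact.

Introduce variables $x^+,x^-$ and the constraints $x_i^\pm e\succeq0$. For each $\psi$, add constraints indexed by a copy of $\mathbb T^k$. The uncertainty sets for the coefficients of $1$, $x_i^+$ and $x_i^-$ are obtained by applying Lemma 2.2 to

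$$a_0(\psi(t,c),\omega),\qquad a_i(\psi(t,c),\omega),\qquad -a_i(\psi(t,c),\omega),$$

respectively. The coefficients vary independently, so the new feasible set is

$$
\{(x^+,x^-)\ge0:\ G_\sigma(x^+,x^-)\ge0\ \text{ for all }\sigma\in S\}.
$$

By (2) and the observation following it, $x=x^+-x^-$ maps this set onto the old feasible set. The new characteristic cone contains $1$, the $x_i^\pm$ and every $G_\sigma$. Hence (2) also shows that regularity is preserved.

Finally, let $S$ be compact and $x$ strictly feasible. Adding a small positive constant to all entries of the positive and negative parts of $x$ gives a strictly feasible point of the new system. $\square$

**Remark 2.1** Without regularity, finitely many robust constraints over $\mathcal E^3$ model every nonempty closed convex set $\mathcal C$. Write $\mathcal C=\{x:\ell_j(x)\ge0,\ j\ge1\}$ with $\ell_j$ affine. Choose nonzero smooth functions $\chi_j\ge0$ on the circle with disjoint supports, so small that the coefficients of $\sum_j\chi_j(t)\ell_j(x)$ converge in $C^\infty$. Requiring this sum to be nonnegative for all $t$ gives a scalar model of $\mathcal C$, and Theorem 2.1 converts it. See [7] for earlier work on scalar systems with smooth coefficients.

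## 3 Nonrepresentability theorem

In this section, we prove the lower bound. We first introduce coordinates and prove two lemmas. From now on, $\mathcal A$ is simple, of rank $r\ge2$ and Peirce constant $d$, and
$$p=d(r-2).$$

Let $u=(\xi,w)$ and $v=(y,s)$ range over $\mathbb R^p\times\mathbb R^d$. For $r\ge3$, identify this space with $\mathbb F^{r-2}\times\mathbb F$. Using the column vectors $\mathbf u=(1;-\bar w;\xi)$ and $\mathbf v=(s;1;y)$, put

$$
X(u)=\mathbf u\mathbf u^*,\qquad Y(v)=\mathbf v\mathbf v^*,\qquad B(\xi,y)=\sum_i\bar\xi_iy_i.
$$

For $r=2$, view $\mathcal A$ as the triples $(\alpha,\zeta,\beta)\in\mathbb R\times\mathbb R^d\times\mathbb R$, with inner product $\alpha\alpha'+2\langle\zeta,\zeta'\rangle+\beta\beta'$ and cone $\{\alpha,\beta\ge0,\ \alpha\beta\ge|\zeta|^2\}$. Put $X(u)=(1,-w,|w|^2)$, $Y(v)=(|s|^2,s,1)$ and $B=0$.

These are the usual affine charts of $M_{\mathcal A}$; see [3] for the octonionic case. If $c_1,c_2$ are the first two diagonal idempotents, then $X(u)$ runs through the elements $c/(c\bullet c_1)$ with $c\in M_{\mathcal A}$ and $c\bullet c_1>0$. The same holds for $Y(v)$ with $c_2$. Moreover,

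$$
X(u)\bullet Y(v)=|\pi_\xi v-w|^2,\qquad\text{where }\ \pi_\xi v:=s+B(\xi,y). \tag{3}
$$

This is immediate for $r=2$ and for associative $\mathbb F$. For $\mathbb O$, the left side is

$$
|s|^2+|w|^2+|\xi|^2|y|^2-2\langle w,s\rangle+2\langle\bar\xi,s\bar y\rangle-2\langle\bar w\bar\xi,\bar y\rangle,
$$

and (3) follows from $\langle\bar\xi,s\bar y\rangle=\langle\bar\xi y,s\rangle$ and $\langle\bar w\bar\xi,\bar y\rangle=\langle w,\bar\xi y\rangle$.

Let $\Xi\subset\mathbb R^p$ be a closed ball of positive radius, or a point if $p=0$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation with $\xi$ uniform on $\Xi$.

**Lemma 3.1** *There is a constant $C$ such that $\mathbb P\{|\pi_\xi v|\le h\}\le C(h/|v|)^d$ for all $v\ne0$ and $h>0$.*

**Proof** For $y\neq0$, the map $\xi\mapsto B(\xi,y)$ is $|y|$ times a real matrix with orthonormal rows, because the norm of $\mathbb F$ is multiplicative. The probability is therefore at most $C(h/|y|)^d$. Let $R\ge1$ bound $|\xi|$ on $\Xi$. If $|y|\ge|v|/(4R)$, we are done. Otherwise $|\pi_\xi v|\ge|v|-(1+R)|y|\ge|v|/2$, so the probability vanishes unless $h\ge|v|/2$. $\square$

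The next lemma is the main step. It imposes no continuity or measurability on the maps involved. Its proof adapts three known devices: Pliss's selection of times [14], counting in mean porous sets [12], and Kaufman's energy proof of Marstrand's projection theorem [11].

**Lemma 3.2** *Let $E\subset\mathbb R^{p+d}$ have positive outer Lebesgue measure, and let $\theta_1,\dots,\theta_N:E\to[0,1)^p$ be arbitrary maps. For every $\epsilon\in(0,1)$ there exist $\xi\in\Xi$, $w\in\mathbb R^d$ and $v,v_1,\dots,v_N\in E$ such that $\rho:=|\pi_\xi v-w|$ lies in $(0,\epsilon]$ and*

$$
|\pi_\xi v_j-w|\le\epsilon\rho,\qquad|\theta_j(v_j)-\theta_j(v)|\le\epsilon\rho\qquad(j=1,\dots,N). \tag{4}
$$

**Proof** Fix an integer $b\ge3\sqrt{p+d}/\epsilon$. A *cube of level $n$* is a half-open cube of the standard grid of side $b^{-n}$. Its *children* are its subcubes of level $n+1$. We may assume that $E$ lies in one cube of level $0$ and has outer measure $\beta>0$.

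Let $L\ge4$ be an integer. Below, $C$ denotes constants independent of $L$. Form $E_L\subset E$ by choosing one point from each cube of level $L$ that meets $E$. Give each point mass $b^{-L(p+d)}$, and call the resulting measure $\mu$. Then

$$
\beta\le\mu(E_L)\le1,\qquad\mu(Q)\le b^{-n(p+d)}\quad\text{for cubes $Q$ of level }n\le L. \tag{5}
$$

For $v\in E_L$, let $\tau_{j,n}(v)$ consist of the $v'\in E_L$ for which $\theta_j(v')$ and $\theta_j(v)$ lie in the same cube of level $n$. For fixed $j$ and $n$, there are at most $b^{np}$ such classes. They shrink as $n$ increases.

Call a level $n\in\{1,\dots,L\}$ *$j$-porous for $(\xi,v)$* if the cube $I\subset\mathbb R^d$ of level $n-1$ containing $\pi_\xi v$ has a child disjoint from $\pi_\xi\tau_{j,n}(v)$.

Suppose that, for some $(\xi,v)$, a level $n\ge2$ is $j$-porous for no $j$. Choose $w\in I$ with $\rho=|\pi_\xi v-w|\ge b^{1-n}/3$. Then $\rho\le\sqrt d/b\le\epsilon$. For each $j$, the child containing $w$ also contains $\pi_\xi v_j$ for some $v_j\in\tau_{j,n}(v)$. Both distances in (4) are at most $\sqrt{p+d}\,b^{-n}\le\epsilon\rho$, as required.

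We may thus suppose that, for every $(\xi,v)$, each level $2,\dots,L$ is $j$-porous for some $j$. We show that this is impossible for large $L$.

*Step 1: selecting a level and a class.* Let $\Gamma_{j,n}\subset\Xi\times E_L$ be the set of pairs with the following property:

$$
\text{for each }0\le i\le n,\text{ at least }\tfrac{n-i}{2N}\text{ of the levels }i+1,\dots,n\text{ are $j$-porous.} \tag{6}
$$

These sets are measurable because $E_L$ is finite.

Given $(\xi,v)$, choose $j$ with at least $(L-1)/N$ porous levels. Let $H_n$ be the number of $j$-porous levels up to $n$, minus $n/(2N)$. Then $H_0=0$, $H_L\ge L/(4N)$, and the increments are at most $1$. The running maximum of $H_n$ therefore increases at least $L/(4N)$ times, and (6) holds whenever it does. Consequently,

$$
\sum_{j=1}^N\sum_{n=1}^L(\mathbb P\times\mu)(\Gamma_{j,n})\ge\frac{\beta L}{4N}=2N\eta L,\qquad\eta:=\frac{\beta}{8N^2}.
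$$

Terms with $n<\eta L$ contribute less than $N\eta L$, and terms smaller than $\eta$ contribute at most $N\eta L$. We can therefore fix $j$ and $n\ge\eta L$ such that $\Gamma=\Gamma_{j,n}$ has measure at least $\eta$.

Write $\Gamma_\xi=\{v:(\xi,v)\in\Gamma\}$. The points $v$ with $\mathbb P\{v\in\Gamma_\xi\}\ge\eta/2$ have total mass at least $\eta/2$. Hence one class $\tau$ of the partition $\tau_{j,n}$ contains a set $F$ of such points with

$$
\mu(F)\ge\tfrac\eta2\,b^{-np}. \tag{7}
$$

*Step 2: the projections occupy few cubes.* Define $\gamma\in(0,d)$ by $b^{-2\gamma}=(1-b^{-d})^{1/(2N)}$. Fix $\xi$ and a cube $I\subset\mathbb R^d$ of level $i\le n$ that meets $\pi_\xi\tau$. Give $I$ unit mass, and repeatedly divide the mass of each cube equally among its children that meet $\pi_\xi\tau$.

Let $v\in\tau\cap\Gamma_\xi$ with $\pi_\xi v\in I$. Since $\tau\subset\tau_{j,l}(v)$ for $l\le n$, at most $b^d-1$ children share the mass at each $j$-porous level along the path to $\pi_\xi v$. By (6), the cube of level $n$ containing $\pi_\xi v$ receives mass at least $b^{-(d-2\gamma)(n-i)}$. Thus

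$$
I\cap\pi_\xi(\tau\cap\Gamma_\xi)\ \text{ meets at most }\ b^{(d-2\gamma)(n-i)}\ \text{ cubes of level }n. \tag{8}
$$

*Step 3: an energy estimate.* Among the cubes $Q\subset\mathbb R^{p+d}$ of levels $i\in\{0,\dots,n\}$, choose one maximizing $b^{i(d-\gamma)}\mu(F\cap Q)$. Let $\nu$ be the restriction of $\mu$ to $F\cap Q$, normalized to have mass $1$. By maximality, every ball of radius $b^{-l}$, with $i\le l\le n$, has $\nu$-measure at most $Cb^{-(l-i)(d-\gamma)}$.

Let $J$ range over the cubes of level $n$ in $\mathbb R^d$. Lemma 3.1 gives

$$
\begin{aligned}
\mathbb E\sum_J\nu(\pi_\xi^{-1}J)^2&\le C\iint\min\Big\{1,\frac{b^{-n}}{|v-v'|}\Big\}^d\,d\nu(v)\,d\nu(v')\\
&\le C\sum_{l=i}^nb^{-(n-l)d}\,b^{-(l-i)(d-\gamma)}\le Cb^{-(n-i)(d-\gamma)}.
\end{aligned}
$$

The set $\pi_\xi Q$ meets at most $C$ cubes of level $i$. By the choice of $F$, the bound (8) and the Cauchy–Schwarz inequality,

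$$
\frac{\eta^2}4\le\mathbb E\,\nu(\Gamma_\xi)^2\le Cb^{(d-2\gamma)(n-i)}\,\mathbb E\sum_J\nu(\pi_\xi^{-1}J)^2\le Cb^{-\gamma(n-i)}.
$$

It follows that $n-i\le C$. Finally, compare $Q$ with the cube of level $0$ containing $F$. Using (7) and (5), we obtain

$$
\tfrac\eta2\,b^{-np}\le\mu(F)\le b^{i(d-\gamma)}\mu(Q)\le b^{-i(p+\gamma)}\le Cb^{-n(p+\gamma)}.
$$

Hence $n\le C$, which contradicts $n\ge\eta L$ for large $L$. $\square$

**Theorem 3.1** *(Nonrepresentability theorem) If $k+\delta(\mathcal J)\le d(r-2)$, then $\mathcal K_{\mathcal A}$ has no regular model over $\mathcal J$ of dimension at most $k$.*

**Proof** Suppose otherwise. By Theorem 2.1, there is a regular scalar model $(\mathcal F,P)$ of dimension at most $p$.

The closed sets $\{u:X(u)=Px\text{ for some }x\in\mathcal F,\ |x|\le R\}$, $R\in\mathbb N$, cover $\mathbb R^{p+d}$. By Baire's theorem, one contains a product of closed balls $\Xi\times W$. For $u\in\Xi\times W$, choose uniformly bounded points $x(u)\in\mathcal F$ with $Px(u)=X(u)$.

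Let $W$ have center $w_0$ and radius $2\sigma$. There is a neighborhood $O$ of $(0,w_0)$ such that $|\pi_\xi v-w_0|<\sigma$ for all $v\in O$ and $\xi\in\Xi$.

Using the positive and negative parts of $x(u)$, put
$$f(u,t)=G_t\big(x(u)^+,x(u)^-\big)\ge0.$$
Adjoin $2m+1$ isolated points to $T$, at which $f(u,t)$ is defined to be $1$ or one of the $x_i(u)^\pm$. The function $X\mapsto X\bullet Y(v)$ is nonnegative on $\mathcal K_{\mathcal A}$. Regularity, (2) and (3) therefore give, for each $v$, a representation

$$
|\pi_\xi v-w|^2=\sum_{j=1}^{N(v)}\lambda_j(v)f\big(u,t_j(v)\big)\quad\text{for all }u=(\xi,w)\in\Xi\times W,\qquad\lambda_j(v)>0. \tag{9}
$$

Cover $T$ by countably many sets $\psi([0,1)^p)$, with $\psi:\mathbb R^p\to T$ smooth. We claim that for each $\psi$ there is a constant $\Lambda$, independent of $u$, such that

$$
f(u,\psi(\theta))\le2f(u,\psi(\theta'))+\Lambda|\theta-\theta'|^2\qquad(\theta,\theta'\in[0,1)^p). \tag{10}
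$$

This is trivial at the adjoined points. Elsewhere, $f(u,\psi(\theta))$ is the minimum over $\omega_0,\dots,\omega_m$ of the functions

$$h(\theta)=a_0(\psi(\theta),\omega_0)+\sum_ix_i(u)a_i(\psi(\theta),\omega_i).$$

These are nonnegative, and their Hessians are uniformly bounded on $[-1,2]^p$. Hence

$$
h(\theta)\le h(\theta)+h(2\theta'-\theta)\le2h(\theta')+\Lambda|\theta-\theta'|^2.
$$

Taking minima proves (10).

By countable subadditivity, there are a set $E\subset O$ of positive outer measure, integers $N,A\ge1$ and maps $\psi_1,\dots,\psi_N$ from the cover such that, for $v\in E$,

$$
N(v)=N,\qquad A^{-1}\le\lambda_j(v)\le A,\qquad t_j(v)=\psi_j(\theta_j(v))\ \text{ with }\theta_j(v)\in[0,1)^p.
$$

Take one $\Lambda$ for all the $\psi_j$, and apply Lemma 3.2 with $\epsilon<\min\{1,\sigma\}$. The resulting point $u=(\xi,w)$ lies in $\Xi\times W$. Equation (9) at $v_j$ gives $f(u,t_j(v_j))\le A\epsilon^2\rho^2$. By (10), we then have $f(u,t_j(v))\le(2A+\Lambda)\epsilon^2\rho^2$. Equation (9) at $v$ now yields

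$$
\rho^2\le NA(2A+\Lambda)\epsilon^2\rho^2.
$$

Since $\rho>0$, this is false for small $\epsilon$. $\square$

## 4 Representability theorems

We now show that Theorem 3.1 is sharp, and then treat nominal models. Put $z(u,v)=s-w+B(\xi,y)$. In the lemmas of this section, $\mathbb G$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$. The first lemma is standard facial reduction.

**Lemma 4.1** *A set with a nominal model over $\mathrm{Herm}_n(\mathbb G)$ has a strictly feasible one.*

**Proof** Write the constraints as $A_j(x)\succeq0$, and restrict the variables to the affine hull of $\mathcal F$. Let $x^0$ be a relative interior point of $\mathcal F$. The kernel of $A_j(x^0)$ is annihilated by $A_j(x)$ for all $x\in\mathcal F$, hence throughout the affine hull. Add to $A_j$ the orthogonal projector onto this kernel. The feasible set is unchanged, and $x^0$ becomes strictly feasible. $\square$

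The second lemma uses the factorization method of [9].

**Lemma 4.2** *Suppose that $|z(u,v)|^2$ is a finite sum of terms $\big|\sum_{i=1}^n\alpha_i(u)\beta_i(v)\big|^2$, where the $\alpha_i,\beta_i$ take values in $\mathbb G$. Then $\mathcal K_{\mathcal A}$ has a nominal model over $\mathrm{Herm}_n(\mathbb G)$.*

**Proof** For $a,b\in\mathbb G^n$ we have $|a^*b|^2=aa^*\bullet bb^*$. By (3), there is a finite factorization

$$
c\bullet c'=\sum_jA_j(c)\bullet A_j'(c'),\qquad A_j(c),A_j'(c')\succeq0\ \text{ in }\mathrm{Herm}_n(\mathbb G), \tag{11}
$$

on the open rectangle $\{c\bullet c_1>0\}\times\{c'\bullet c_2>0\}\subset M_{\mathcal A}^2$. The same is true on its images under automorphisms of $\mathcal A$.

The identity component of the automorphism group is transitive on $M_{\mathcal A}$ [5, Chapter IV]. For any $c,c'$, the analytic functions $g\mapsto gc\bullet c_1$ and $g\mapsto gc'\bullet c_2$ on this connected group are not identically zero, so neither is their product. The rectangles therefore cover $M_{\mathcal A}^2$.

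Choose a finite subcover and refine it to a finite partition into rectangles. Extend each local factorization by zero and add them. This gives (11) on all of $M_{\mathcal A}^2$. The spectral theorem and self-duality now yield

$$
\mathcal K_{\mathcal A}=\Big\{X:\ \exists\,Z_j\succeq0\ \text{ with }\ X\bullet c'=\sum_jZ_j\bullet A_j'(c')\ \text{ for all }c'\in M_{\mathcal A}\Big\}.
$$

The equations define a subspace of a finite-dimensional space. Parametrizing it gives a nominal model. $\square$

**Theorem 4.1** *(Robust representability theorem) Let $\mathcal A$ be simple, of rank $r\ge2$ and Peirce constant $d$. For every Euclidean Jordan algebra $\mathcal J$ and integer $k\ge0$, the following are equivalent.*

1. *$k+\delta(\mathcal J)\ge d(r-2)+1$.*
2. *$\mathcal K_{\mathcal A}$ has a strictly feasible model over $\mathcal J$ of dimension at most $k$, whose index set is compact and whose robust characteristic cone is closed and convex.*
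3. *$\mathcal K_{\mathcal A}\in\mathcal R_k(\mathcal J)$.*

**Proof** Statement 2 implies 3 by Proposition 2.1, and 3 implies 1 by Theorem 3.1.

Assume 1. Each real coordinate of $z(u,v)$ is a coordinate of $s$, minus a coordinate of $w$, plus a bilinear form on $\mathbb R^p\times\mathbb R^p$. It is therefore a sum of $p+2$ products $\alpha(u)\beta(v)$. Lemmas 4.2 and 4.1 give a strictly feasible nominal model over $\mathrm{Herm}_{p+2}(\mathbb R)$, for which $\delta=p+1$.

Theorem 2.1 converts this into a scalar model of dimension at most $p+1\le k+\delta(\mathcal J)$, and then into a model over $\mathcal J$ of dimension at most $k$. Compactness and strict feasibility are preserved. Lemma 2.1 now gives 2. $\square$

**Corollary 4.1** *We have $\mathcal R_k(\mathcal J)\subseteq\mathcal R_{k'}(\mathcal J')$ if and only if $k+\delta(\mathcal J)\le k'+\delta(\mathcal J')$. In particular, if $\delta(\mathcal J)\ge1$, then $\mathcal R_k(\mathcal J)=\mathcal R_k(\mathcal E^{\delta(\mathcal J)+2})$.*

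**Proof** Sufficiency follows from Theorem 2.1. If $q=k+\delta(\mathcal J)>k'+\delta(\mathcal J')$, then by Theorem 4.1 the cone of $\mathrm{Herm}_{q+1}(\mathbb R)$ belongs to the first class and not to the second. $\square$

For nominal models, the answer also depends on the division algebras. Define

$$
\kappa(\mathbb F,\mathbb G)=\begin{cases}4,&(\mathbb F,\mathbb G)=(\mathbb O,\mathbb H),\\ \max\{1,\ \dim\mathbb F/\dim\mathbb G\},&\text{otherwise.}\end{cases}
$$

For a real-linear map $L:\mathbb F\to\mathbb G$, let $\varrho(L)$ be the rank over $\mathbb G$ of the $d\times d$ matrix $\Phi_L=(L(\bar e_ie_j))$, where $e_1,\dots,e_d$ is an orthonormal basis of $\mathbb F$.

**Lemma 4.3** *Every nonzero $L$ satisfies $\varrho(L)\ge\kappa(\mathbb F,\mathbb G)$. Moreover, there are finitely many maps $L_j$ with $\varrho(L_j)\le\kappa(\mathbb F,\mathbb G)$ and $\sum_j|L_j\zeta|^2=|\zeta|^2$ for all $\zeta\in\mathbb F$.*

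**Proof** For $o\in\mathbb F$, the real form $\langle\bar\xi y,o\rangle=\langle\xi,y\bar o\rangle$ has a matrix $R_o$ with $R_o^{\mathsf T}R_o=|o|^2I$. By polarization, if $o_0,o_1,\dots$ are orthonormal, then the matrices $J_a=R_{o_0}^{\mathsf T}R_{o_a}$, $a\ge1$, anticommute and square to $-I$.

If $L\ne0$, some real component of $\Phi_L$ is an invertible matrix $R_o$. Every real component has rank at most $\varrho(L)\dim\mathbb G$. This proves the lower bound except for $(\mathbb O,\mathbb H)$.

In that case, take a singular value decomposition $L\zeta=\sum_{a=0}^3\lambda_a\langle\zeta,o_a\rangle q_a$, with $\lambda_0>0$ and orthonormal systems $o_a\in\mathbb O$ and $q_a\in\mathbb H$. Let $Q_a$ be left multiplication by $q_a$. On $\mathbb H^8=\mathbb R^8\otimes\mathbb H$, the matrix $\Phi_L$ acts as

$$
\sum_{a=0}^3\lambda_aR_{o_a}\otimes Q_a=(R_{o_0}\otimes Q_0)(\lambda_0I+\Sigma),\qquad\Sigma=\sum_{a=1}^3\lambda_aJ_a\otimes Q_0^{\mathsf T}Q_a.
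$$

Choose a unit octonion $o_4$ orthogonal to $o_0,\dots,o_3$. The invertible map $J_4\otimes I$ anticommutes with $\Sigma$, so the eigenspaces of $\Sigma$ for $\lambda_0$ and $-\lambda_0$ have equal dimension. The kernel of $\Phi_L$ thus has real dimension at most $16$, and $\varrho(L)\ge4$.

For the second assertion, use the inclusion if $\mathbb F\subseteq\mathbb G$, and the real coordinates if $\mathbb G=\mathbb R$. In the remaining cases, split an orthonormal basis of $\mathbb F$ into pairs $(o_0,o_1)$ and use $L\zeta=\langle\zeta,o_0\rangle+\mathrm i\langle\zeta,o_1\rangle$. Then $\Phi_L=R_{o_0}(I+\mathrm iJ_1)$ has rank $d/2=\kappa(\mathbb F,\mathbb G)$. $\square$

The necessity proof below follows Scheiderer's approach [16, 17] of examining sums of squares locally and bounding the ranks of the squared terms.

**Theorem 4.2** *(Nominal representability theorem) Let $\mathcal A=\mathrm{Herm}_r(\mathbb F)$ with $r\ge3$, and let $\mathcal J=\mathrm{Herm}_n(\mathbb G)$. Either algebra may be $\mathrm{Herm}_3(\mathbb O)$. Then $\mathcal K_{\mathcal A}$ has a nominal model over $\mathcal J$ if and only if*
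$$n\ge2+(r-2)\,\kappa(\mathbb F,\mathbb G).$$

**Proof** First let $\mathbb G=\mathbb O$, so that the condition is $r=3$. In that case $\mathcal K_{\mathcal A}$ is a linear section of $\mathcal K_{\mathcal J}$. If $r\ge4$, then $\mathcal K_{\mathcal A}$ has the real $4\times4$ positive semidefinite cone as a section. That cone has no lift over a finite product of symmetric cones of rank three [15, Theorem 1.4 and Sect. 2.2.5].

Now let $\mathbb G$ be associative. Define the rank of a $\mathbb G$-valued function $\Psi(u,v)$ as the supremum of the ranks of the finite matrices $(\Psi(u_a,v_b))$. An upper bound on this rank is preserved under pointwise limits.

For $L\ne0$, expand $L(z(u,v))$ in the real coordinates of $(1,w,\xi)$ and $(s,1,y)$, which are linearly independent functions. The coefficient matrix is block diagonal. Its blocks are a nonzero row, a nonzero column, and $r-2$ copies of $\Phi_L$. Hence

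$$
\operatorname{rank}L(z(u,v))=2+(r-2)\varrho(L), \tag{12}
$$

and $L(z(u,v))$ is a sum of that many products $\alpha(u)\beta(v)$. Lemmas 4.3 and 4.2 prove sufficiency.

Conversely, consider a nominal model with constraints $A_j(x)\succeq0$. By Lemmas 4.1 and 2.1 and Proposition 2.1, we may assume it is regular. Choose $x(u)\in\mathcal F$ with $Px(u)=X(u)$. Choose also $\gamma(v)\ge0$ and $Z_j(v)\succeq0$ with

$$Y(v)\bullet Px=\gamma(v)+\sum_jZ_j(v)\bullet A_j(x)\qquad\text{for all }x.$$

These choices can be made semialgebraic, and semialgebraic maps are $C^1$ on dense open sets [4]. Taking $\sqrt{\gamma(v)}$ and the entries of $A_j(x(u))^{1/2}Z_j(v)^{1/2}$, we obtain finitely many functions $\Psi_l$, each of rank at most $n$, with

$$
|z(u,v)|^2=\sum_l|\Psi_l(u,v)|^2. \tag{13}
$$

They are $C^1$ on a product $U\times V$ of dense open sets.

The manifold $\{z=0\}$ projects submersively onto both the $u$-space and the $v$-space. It therefore contains a point $(u_0,v_0)\in U\times V$. Near this point, use $(\xi,y,s,z)$ as coordinates. Each $\Psi_l$ vanishes when $z=0$, so $\Psi_l=L_l(u,v)z$ with real-linear maps $L_l(u,v):\mathbb F\to\mathbb G$ that depend continuously on $(u,v)$. By (13), some $L=L_l(u_0,v_0)$ is nonzero.

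For $h>0$, put

$$
u_h=\big(\xi_0+h\xi,\ w_0+hB(\xi,y_0)+h^2w\big),\qquad v_h=\big(y_0+hy,\ s_0-hB(\xi_0,y)+h^2s\big).
$$

Here $u_h$ depends only on $u$, and $v_h$ only on $v$. Bilinearity gives $z(u_h,v_h)=h^2z(u,v)$. Thus the functions $h^{-2}\Psi_l(u_h,v_h)$ have rank at most $n$ and converge pointwise to $L(z(u,v))$ as $h\to0$. Equation (12) and Lemma 4.3 give the required inequality. $\square$

**Corollary 4.2** *An irreducible symmetric cone of rank $r\ge2$ and Peirce constant $d$ has semidefinite extension degree $d(r-2)+2$.*

**Proof** For $r\ge3$, take $\mathbb G=\mathbb R$ in Theorem 4.2. For $r=2$, the proof of Theorem 4.1 gives the upper bound, and the cone is not polyhedral. $\square$

**Remark 4.1** The cone of $\mathrm{Herm}_2(\mathbb R)$ is a section of every irreducible symmetric cone of rank at least two, and it nominally models every second-order cone. All simple algebras of rank two are therefore interchangeable with $\mathrm{Herm}_2(\mathbb R)$ in nominal models. Hence Theorem 4.2 decides nominal representability for all pairs of irreducible symmetric cones.

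## 5 An illustrative example

We write elements of $\mathcal E^{r+1}$ as $(a_0;\bar a)$. Such an element lies in the second-order cone if and only if $a_0+\bar a^{\mathsf T}\theta\ge0$ for all unit vectors $\theta\in\mathbb R^r$.

Let $g_1,\dots,g_{r^2}$ be the unit vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$, $a<b$, in $\mathbb R^r$. The matrices $g_ig_i^{\mathsf T}$ span the symmetric matrices and sum to $rI$. Every symmetric matrix can therefore be written as

$$
P(\tau,x)=\tau I-\sum_ix_ig_ig_i^{\mathsf T}\qquad\text{with }x\ge0.
$$

Consider the constraints $x\ge0$ together with the single robust second-order cone constraint

$$
\tau(1;0)+\sum_ix_ia_i\succeq0\qquad\text{for all }a_i\in\mathcal V_i:=\{(\alpha;2\omega g_i):\omega^2\le\alpha\le1\}.
$$

Each uncertainty set is a planar parabolic segment. For a unit vector $\theta$, the worst value of the corresponding scalar inequality is

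$$
\tau+\sum_ix_i\min_{|\omega|\le1}\big(\omega^2+2\omega g_i^{\mathsf T}\theta\big)=\tau-\sum_ix_i(g_i^{\mathsf T}\theta)^2=\theta^{\mathsf T}P(\tau,x)\theta.
$$

Thus $P$ maps the robust feasible set onto the real positive semidefinite cone of order $r$. The system is strictly feasible at $x=(1,\dots,1)$ and $\tau>r$. By Lemma 2.1, repeating the constraints makes its robust characteristic cone closed and convex.

For $r=3$, this is a regular model of the $3\times3$ positive semidefinite cone over $\mathcal E^4$. No nominal second-order cone model exists, by [6]. Since $\delta(\mathcal E^3)=1$, Theorem 3.1 shows that no regular model over $\mathcal E^3$ exists with finitely or countably many constraints, whatever compact convex uncertainty sets are used.

In contrast, the cone of nonnegative trigonometric polynomials of degree at most $q$ is defined by a strictly feasible scalar system on the circle. By Theorem 2.1, it has a regular model with finitely many robust constraints over $\mathcal E^3$, for every $q$. Its semidefinite extension degree is $q+1$ [2, Corollary 4]. Hence $\mathcal R_0(\mathcal E^3)$ contains cones of arbitrarily large extension degree, although it omits the $3\times3$ positive semidefinite cone.
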